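# The price of piecewise smoothness in reformulations of generic jointly convex generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves and Kanzow studied an optimization problem in the players' variables whose minima are all solutions of a jointly convex generalized Nash equilibrium problem. Its objective is piecewise smooth under a Slater-type condition and a constant rank condition. We determine what remains possible when the rank condition is replaced by genericity. For games with $C^\infty$ data and strictly convex shared constraints, we compute an integer $\gamma$ from the players' dimensions and the number of constraints. On an open set of games, no piecewise $C^\infty$ reformulation in the players' variables has a local error bound with Hölder exponent better than $1/\gamma$ at every solution. Conversely, a single piecewise polynomial function of the first-order data attains this exponent for almost every affine perturbation of every game. For $N$ players with $d$ variables each and at least $d$ constraints, $\gamma=\min\{d,\lfloor\sqrt{(N-1)d}\rfloor\}$. We also determine the exponent at solutions satisfying the Slater-type condition. In suitable dimensions, the constrained objective of Dreves and Kanzow fails to be $PC^1$ at such a solution for an open set of games.

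**Keywords** Generalized Nash equilibrium problem · Jointly convex · $PC^1$ mapping · Error bound · Genericity · Constant rank constraint qualification

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with $N\ge2$ players and $m\ge1$ shared constraints. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has the cost function $\theta_\nu$. Put

$$X:=\{x\mid g_1(x)\le0,\dots,g_m(x)\le0\},\qquad \Omega(x):=\prod_{\nu=1}^N\{y^\nu\mid (y^\nu,x^{-\nu})\in X\}.$$

A point $x\in X$ is a *solution* if, for every $\nu$, the block $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over the $\nu$th factor of $\Omega(x)$. We write $S$ for the set of all solutions and call $(n_1,\dots,n_N;m)$ the *format* of the game. All games in this paper satisfy the following conditions.

**Assumption 1.1**

(a) The functions $\theta_\nu,g_i:\mathbb R^n\to\mathbb R$ are of class $C^\infty$.

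(b) Each $\theta_\nu$ is convex in $x^\nu$, and each $g_i$ is strictly convex.

Dreves and Kanzow [5] characterize $S$ by means of a regularized Nikaido-Isoda function, without introducing multipliers. Their constrained objective $V_\alpha$ and the associated best response $y_\alpha$ are piecewise continuously differentiable ($PC^1$) wherever $\Omega(x)$ satisfies the Slater condition and a constant rank constraint qualification (CRCQ) holds. See [6, 9] for extensions and further differentiability results.

It is natural to ask whether the CRCQ can be dropped for generic games, if necessary by choosing another reformulation. Smoothness alone is not the issue, since every closed set is the zero set of a $C^\infty$ function. A useful reformulation must also estimate the distance to $S$. Piecewise smoothness and Lipschitz error bounds are, for example, basic ingredients in the analysis of Newton-type methods for nonisolated solutions [7]. We show that in many formats these two properties are incompatible on an open set of games, and we compute the best generic error bound that piecewise smoothness permits in every format.

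The closest earlier work is that of Dorsch, Jongen and Shikhman [2, 3]. They prove that the Fritz John points, together with their multipliers, generically form a Lipschitz manifold. They also exhibit degeneracies of the solution set, such as kinks and boundary points, which survive perturbations. Kinks and boundary points are compatible with piecewise smooth equations and Lipschitz error bounds. Our obstruction comes from determinantal cones of arbitrarily high degree, which appear when the multipliers are eliminated.

Error bounds and stability for GNEPs in the space of strategies and multipliers are studied in [4, 11, 16]. Generic properties of normalized equilibria are treated in [13], and determinantal varieties are used in [12] to count Fritz John points of polynomial games. Counting codimensions of rank strata is a classical technique of singularity theory [8]. To our knowledge, none of these works gives a lower bound valid for all piecewise smooth reformulations, or a reformulation attaining such a bound.

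Section 2 states the main result. The lower bound is proved in Sect. 3 and the matching upper bound in Sect. 4. Section 5 returns to the functions from [5], and Sect. 6 contains some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $u_j$ is the $j$th unit vector, $\mathbf 1$ is the vector of ones, and $t_+:=\max\{t,0\}$. Let $1\le r\le\infty$. A function $f$ on $D\subseteq\mathbb R^n$ is $PC^r$ near $\bar x\in D$ if there are an open neighbourhood $U$ of $\bar x$ and finitely many $C^r$ functions $f_j$ on $U$, the *pieces*, such that $f$ is continuous on $U\cap D$ and $f(x)\in\{f_j(x)\}_j$ there. For a matrix $M$, the submatrix with columns $J$ is $M_J$, and the one with rows $T$ and columns $J$ is $M_{TJ}$. The distance from the origin to the convex hull of the columns is

$$\delta(M):=\min\{\|M\lambda\|\mid\lambda\ge0,\ \mathbf 1^T\lambda=1\}.$$

It is a Lipschitz function of $M$. A matrix without rows has $\delta=0$. The letters $c$ and $C$, when used as constants, are positive and may change from line to line.

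## 2 Merit functions and their growth order

We begin with a first-order description of $S$. Let $I(x):=\{i\mid g_i(x)=0\}$ and

$$a_0^\nu(x):=\nabla_{x^\nu}\theta_\nu(x),\qquad a_i^\nu(x):=\nabla_{x^\nu}g_i(x)\quad(i=1,\dots,m).$$

For $I\subseteq\{1,\dots,m\}$, let $M_I^\nu(x)$ be the matrix with columns $a_i^\nu(x)$, $i\in\{0\}\cup I$.

**Lemma 2.1** *A point $x\in X$ is a solution if and only if $\delta(M^\nu_{I(x)}(x))=0$ for all $\nu$.*

*Proof* Necessity is the Fritz John condition. Conversely, let $M^\nu_{I(x)}(x)\lambda=0$ with $0\ne\lambda\ge0$. If $\lambda_0>0$, then $x^\nu$ is a KKT point of a convex program, and hence optimal. If $\lambda_0=0$, the strictly convex function $\sum_i\lambda_ig_i(\cdot,x^{-\nu})$ attains its minimum value zero at $x^\nu$. Then $x^\nu$ is the only feasible strategy of player $\nu$. □

By convexity, the Slater condition for $\Omega(x)$ used in [5] holds at $x\in X$ if and only if

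$$\text{for each $\nu$ there is an $h^\nu$ with }(h^\nu)^Ta_i^\nu(x)>0\text{ for all }i\in I(x).\tag{1}$$

A solution with this property will be called a *Slater solution*.

**Definition 2.2** Let $\bar x\in S$ and $s>0$. A real function $f$, defined at least on the points of $X$ near $\bar x$, is a *merit function of growth order $s$ at $\bar x$* if it vanishes on $S$ near $\bar x$ and

$$f(x)\ge c\operatorname{dist}(x,S)^s\quad\text{for all $x\in X$ near $\bar x$.}\tag{2}$$

Thus (2) is an error bound with Hölder exponent $1/s$. The definition covers both constrained and unconstrained reformulations. It also covers systems of equations $H(x)=0$, because $\|H\|_\infty$ is $PC^r$ whenever $H$ is.

**Definition 2.3** A triple of integers $(\nu,k,e)$ with $1\le\nu\le N$, $1\le k\le m$ and $1\le e\le\min\{n_\nu,k+1\}$ is *admissible* if

$$k+e\bigl(e+(n_\nu-k-1)_+\bigr)+\sum_{\mu\ne\nu}(n_\mu-k)_+\le n.\tag{3}$$

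Let $\gamma$ be the largest $e$ in an admissible triple. Let $\gamma^\circ$ be the largest $e$ in an admissible triple with $e<\min\{n_\nu,k+1\}$, and put $\gamma^\circ:=1$ if there is no such triple.

The triples $(\nu,1,1)$ are always admissible, so $1\le\gamma^\circ\le\gamma$. In the proofs, $k$ will be the number of active constraints and $e$ a rank deficiency among the gradients of player $\nu$.

A *neighbourhood* of a game consists of all games of the same format whose data are $\varepsilon$-close to the given data in $C^2(K)$, for some closed ball $K$ and some $\varepsilon>0$. An *affine perturbation* replaces each $\theta_\nu$ by $\theta_\nu+\xi_0^Tx$ and each $g_i$ by $g_i+\xi_i^Tx+\tau_i$. "Almost every" refers to Lebesgue measure on the parameters $(\xi,\tau)$.

**Theorem 2.4** *Fix a format.*

(a) *There is a game with a common strongly convex quadratic cost function and strongly convex quadratic constraints such that every game in a neighbourhood of it has a solution $\bar x$ with the following property. For every $1\le r\le\infty$, every $PC^r$ merit function of growth order $s$ at $\bar x$ satisfies*
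$$s\ge\gamma\quad\text{or}\quad s>r.$$
*If $\gamma^\circ\ge2$, the same statement holds with $\gamma^\circ$ in place of $\gamma$ and with $\bar x$ a Slater solution.*

(b) *There is a function $\Phi\ge0$, depending only on the format and built from finitely many polynomials by maxima and minima, such that for every game*
$$f(x):=\Phi\bigl(g(x),(a_i^\nu(x))_{i,\nu}\bigr)$$
*is $PC^\infty$ on $\mathbb R^n$ and has the zero set $S$. For almost every affine perturbation of any game, $f$ has growth order $\gamma$ at every solution and growth order $\gamma^\circ$ at every Slater solution. These estimates hold on full neighbourhoods in $\mathbb R^n$.*

In particular, $PC^1$ merit functions with a Lipschitz error bound at every solution exist generically if and only if $\gamma=1$. For players of equal dimension the exponents take a simple form.

**Corollary 2.5** *If $n_1=\dots=n_N=d\le m$, then*

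$$\gamma=\min\bigl\{d,\lfloor\sqrt{(N-1)d}\rfloor\bigr\},\qquad \gamma^\circ=\max\bigl\{1,\min\{d-1,\gamma\}\bigr\}.$$

*Proof* For $k\ge d$, condition (3) reads $e^2\le Nd-k$, which is weakest for $k=d$. For $k<d$, it implies $e^2\le1+(N-1)k\le(N-1)d$. Hence $k=d$ is optimal for both exponents. □

## 3 A lower bound for piecewise smooth reformulations

Our aim is to find, inside $S$, a stable copy of the cone of $e\times e$ matrices having a positive kernel vector. We need two lemmas. The first removes the regular part of a matrix of gradients.

Let $M\in\mathbb R^{d\times p}$ and $0\le\rho\le\min\{d,p-1\}$, and write

$$M=\begin{pmatrix}B&C\\D&E\end{pmatrix},\qquad B\in\mathbb R^{\rho\times\rho}.$$

We call $M$ *$\rho$-reducible* if $B$ is nonsingular and all entries of $-B^{-1}C$ are positive. This is an open condition. We then put $W(M):=E-DB^{-1}C$. For $\rho=0$, every matrix is reducible and $W(M)=M$.

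**Lemma 3.1** *If $M$ is $\rho$-reducible, its nonnegative kernel vectors are exactly the vectors $(-B^{-1}C\kappa,\kappa)$ with $\kappa\ge0$ and $W(M)\kappa=0$. In particular, $\delta(M)=0$ if and only if $\delta(W(M))=0$.*

*Proof* Eliminate the first $\rho$ components from $M\lambda=0$, and note that $\kappa\ge0$ implies $-B^{-1}C\kappa\ge0$. □

The second lemma shows that a piecewise smooth function which vanishes on this cone must also be small on some ray outside it.

**Lemma 3.2** *Let $\psi$ be $PC^r$ near $0\in\mathbb R^{e\times e}$. Suppose that $\psi(Z)=0$ for all small $Z$ having a kernel vector with positive entries. Then there are a matrix $Z_1$ and a unit vector $h\in\mathbb R^e$ with $h_e>1/2$ and $Z_1^Th>0$ such that, as $t\downarrow0$,*

$$\psi(tZ_1)=O(t^e)\ \text{ if }r\ge e,\qquad\psi(tZ_1)=o(t^r)\ \text{ if }r<e.$$

*Proof* Put $\ell:=\min\{r,e-1\}$. Call a piece $\psi_j$ *low* if its Taylor polynomial of degree $\ell$ at $0$ is nonzero. For a low piece, let $P_j$ be the nonzero homogeneous part of least degree of this polynomial.

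No $P_j$ vanishes on all singular matrices. Indeed, a monomial of $P_j$ has degree less than $e$, so it involves no entry of some column. It survives when that column is set to zero.

Consider the matrices

$$Z(w,\tau):=\Bigl(w_1,\dots,w_{e-1},-\sum_{i<e}\tau_iw_i\Bigr),\qquad w_i\in\mathbb R^e,\ \tau_i\in\mathbb R.$$

They include all singular matrices whose first $e-1$ columns are independent, so they are dense among the singular matrices. Hence each $P_j(Z(w,\tau))$ is a nonzero polynomial in $(w,\tau)$. We can therefore choose $\tau>0$ and $w_i$ arbitrarily close to $u_i$ such that $Z_0:=Z(w,\tau)$ satisfies $P_j(Z_0)\ne0$ for all low pieces. The matrix $Z_0$ has the positive kernel vector $(\tau,1)$, and $Z_0^Th=0$ for a unit vector $h$ with $h_e>1/2$. For $e=1$, this means $Z_0=0$ and $h=1$.

Choose $\eta>0$ so small that no $P_j$ vanishes on the segment

$$Z_\sigma:=Z_0+\sigma\eta\,h\mathbf 1^T,\qquad 0\le\sigma\le1.$$

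Then $Z_1^Th=\eta\mathbf 1>0$. Uniformly in $\sigma$, the low pieces satisfy $|\psi_j(tZ_\sigma)|\ge ct^\ell$ for small $t>0$, whereas the other pieces are $o(t^\ell)$. Thus, for small $t$, the continuous function $\sigma\mapsto t^{-\ell}|\psi(tZ_\sigma)|$ takes no value in $(c/2,c)$. It vanishes at $\sigma=0$, so it is at most $c/2$ at $\sigma=1$. Consequently, $\psi(tZ_1)$ is the value of a piece that is not low. By Taylor's theorem, these pieces are $O(t^e)$ if $r\ge e$ and $o(t^r)$ if $r<e$. □

The following result contains Theorem 2.4(a).

**Theorem 3.3** *Let $(\nu,k,e)$ be admissible. There is a game with a common strongly convex quadratic cost function and strongly convex quadratic constraints such that every game in a neighbourhood of it has a solution $\bar x$ at which each $PC^r$ merit function of growth order $s$ satisfies $s\ge e$ or $s>r$. If $e<\min\{n_\nu,k+1\}$, then $\bar x$ is a Slater solution.*

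*Proof* We may assume that $\nu=1$. Put $d:=n_1$ and $I:=\{1,\dots,k\}$. The proof has four steps.

*Step 1: The gradients at the origin.* Define

$$\rho_1:=\min\{d,k+1\}-e,\qquad\rho_\mu:=\min\{n_\mu,k\}\quad(\mu\ne1),$$

and $w^\mu:=-(u_1+\dots+u_{\rho_\mu})\in\mathbb R^{n_\mu}$. We choose matrices $\bar M^\mu\in\mathbb R^{n_\mu\times(k+1)}$, with columns numbered $0,\dots,k$, as follows.

- For every $\mu$, the first $\rho_\mu$ columns are $u_1,\dots,u_{\rho_\mu}$.
- For $\mu\ne1$, all remaining columns equal $w^\mu$.
- For $\mu=1$, the next $e$ columns equal $w^1$. If $k+1>d$, there are $k+1-d$ further *extra columns*, all equal to $w^1+u_d$.

Each $\bar M^\mu$ is $\rho_\mu$-reducible. For $\mu\ne1$, the matrix $W(\bar M^\mu)$ is a zero column of length $n_\mu-k$ if $n_\mu>k$, and has no rows otherwise. The matrix $W(\bar M^1)$ has $d-\rho_1=e+(d-k-1)_+$ rows, and its first $e$ columns vanish. If there are extra columns, it has exactly $e$ rows and these columns equal $u_e$.

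If $\rho_\mu\ge1$, the vector

$$h^\mu:=-\rho_\mu u_1+u_2+\dots+u_{\rho_\mu}\tag{4}$$

has inner product $1$ with each of the columns $1,\dots,k$ of $\bar M^\mu$.

Let $b_i\in\mathbb R^n$ be obtained by stacking the $i$th columns of $\bar M^1,\dots,\bar M^N$. We need $b_1,\dots,b_k$ to be linearly independent. The columns $1,\dots,k$ of $\bar M^\mu$ have rank at least $\rho_\mu$, so this holds if $n_\mu\ge k$ for some $\mu\ne1$. Otherwise, (3) gives

$$n-d\ge k+e(d-\rho_1)-d\ge k-\rho_1.$$

Hence an arbitrarily small change of the $n-d$ rows of $\bar M^2,\dots,\bar M^N$ produces independence. This change preserves reducibility and the positivity of the inner products with (4). The corresponding matrices $W(\bar M^\mu)$ have no rows in this case, so they are unaffected.

*Step 2: The Hessians.* For symmetric positive definite matrices $Q_0,\dots,Q_k$, put $q_i(x):=b_i^Tx+\frac12x^TQ_ix$ and consider the game

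$$\theta_\mu:=q_0\ \text{ for all }\mu,\qquad g_i:=q_i\quad(i\le k),\qquad g_i:=\|x\|^2-1\quad(i>k).$$

Near $0$, let $W^\mu(x):=W(M_I^\mu(x))$, let $\hat W(x)$ consist of the first $e$ columns of $W^1(x)$, and define

$$H(x):=\bigl(g_I(x),W^2(x),\dots,W^N(x),\hat W(x)\bigr).\tag{5}$$

Then $H(0)=0$. The number $L$ of components of $H$ is the left-hand side of (3), so $k<L\le n$. We claim that $DH(0)$ is surjective for a suitable choice of $Q=(Q_0,\dots,Q_k)$.

The last $L-k$ components of $H$ have the form $\Theta(\nabla q_0(x),\dots,\nabla q_k(x))$. The derivative $\Theta'$ of $\Theta$ at $(b_0,\dots,b_k)$ is surjective, as one sees by varying the blocks $E$. Let $P$ be the orthogonal projector onto $\mathcal T:=\{b_1,\dots,b_k\}^\perp$, a space of dimension $n-k$. Then $DH(0)$ fails to be surjective only if some unit vector $\zeta\in\mathbb R^{L-k}$ satisfies

$$P\sum_{i=0}^kQ_iz_i(\zeta)=0,\qquad\text{where }(z_0(\zeta),\dots,z_k(\zeta)):=(\Theta')^T\zeta\ne0.\tag{6}$$

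For $z\ne0$, the map $A\mapsto Az$ sends the symmetric matrices onto $\mathbb R^n$. Hence the left-hand side of (6) is, for each $\zeta$, a surjective linear function of $Q$ with values in $\mathcal T$. If $n_Q$ is the dimension of the space of all $Q$, the pairs $(Q,\zeta)$ satisfying (6) therefore form a manifold of dimension

$$n_Q+(L-k-1)-(n-k)<n_Q.$$

Its projection to the $Q$-space has measure zero. We fix positive definite matrices outside this projection.

*Step 3: Nearby games.* Take a small closed ball $K$ around $0$, and consider any game that is $\varepsilon$-close to this one in $C^2(K)$. From now on, all symbols refer to the new game. If $K$ and $\varepsilon$ are small enough, the following statements hold on $K$:

- $g_i<0$ for $i>k$;
- each $M_I^\mu(x)$ is $\rho_\mu$-reducible;
- the extra columns of $W^1(x)$ lie within distance $1/4$ of $u_e$;
- $(h^\mu)^Ta_i^\mu(x)>0$ for $i\in I$ whenever $\rho_\mu\ge1$.

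The map (5) involves only the values and first derivatives of the data, so it is $C^1$-close to the map of Step 2. A zero with surjective derivative persists under such perturbations. For small $\varepsilon$, we thus obtain $\bar x\in\operatorname{int}K$ with $H(\bar x)=0$ and $DH(\bar x)$ surjective. A smooth local right inverse of $H$ yields a $C^\infty$ map $Z\mapsto x(Z)$, defined for small $Z\in\mathbb R^{e\times e}$, such that $x(0)=\bar x$ and

$$g_I(x(Z))=0,\qquad W^\mu(x(Z))=0\quad(\mu\ne1),\qquad\hat W(x(Z))=\begin{pmatrix}Z\\0\end{pmatrix}.\tag{7}$$

In particular, $x(Z)\in X$ and $I(x(Z))=I$. By Lemmas 2.1 and 3.1, we have $x(Z)\in S$ whenever $Z$ has a positive kernel vector. This includes $\bar x=x(0)$. If $e<\min\{d,k+1\}$, then all $\rho_\mu$ are positive, so (1) holds at $\bar x$.

*Step 4: The growth estimate.* Let $f$ be a $PC^r$ merit function of growth order $s$ at $\bar x$. Lemma 3.2 applies to $\psi(Z):=f(x(Z))$ and provides $Z_1$ and $h$.

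Every $x'\in S\cap K$ has $I(x')\subseteq I$, and hence $\delta(W^1(x'))=0$. Since $\delta(W^1(\cdot))$ is Lipschitz on $K$, it follows that

$$\operatorname{dist}(x,S)\ge c\,\delta(W^1(x))\quad\text{for all $x$ near $\bar x$.}$$

The unit vector $(h,0)$ has inner product at least $ct$ with each of the first $e$ columns of $W^1(x(tZ_1))$, and at least $1/4$ with each extra column. Therefore $\operatorname{dist}(x(tZ_1),S)\ge ct$ for small $t>0$, and (2) gives $\psi(tZ_1)\ge ct^s$. Comparison with Lemma 3.2 shows that $s\ge e$ if $r\ge e$, and $s>r$ if $r<e$. □

The obstruction already occurs at a Slater solution of a game with six variables.

*Example 3.4* Consider the format $(3,1,1,1;2)$, for which $\gamma=\gamma^\circ=2$. Player 1 controls $x_1,x_2,x_3$. With $l(x):=x_1+x_4+x_5+x_6$, let

$$\theta_\nu=\tfrac12\|x\|^2+l(x),\qquad g_1=\tfrac12\|x\|^2-l(x),\qquad g_2=\|x\|^2+x_2x_5+x_3x_6-l(x)-x_4.$$

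Near $0$, all matrices $M^\mu_{\{1,2\}}(x)$ are $1$-reducible, and

$$W^1(x)=\frac1{1+x_1}\begin{pmatrix}2x_2&3x_2\\2x_3&3x_3\end{pmatrix}+\begin{pmatrix}0&x_5\\0&x_6\end{pmatrix}.$$

The map $H=(g_1,g_2,W^1)$ has a nonsingular derivative at $0$, and (1) holds there. Hence Steps 3 and 4 apply with $e=2$. Neither this game nor any nearby game admits a $PC^1$ merit function with a Lipschitz error bound at all Slater solutions. The determinantal cone is visible here: near $0$, the solutions with two active constraints lie on the quadric $x_2x_6=x_3x_5$.

## 4 A reformulation attaining the lower bound

Lemma 2.1 suggests the residual $\delta$, which is not piecewise smooth in general. We replace it by a piecewise polynomial function whose loss of accuracy is controlled by the rank deficiency

$$e(M):=\max\{|J|-\operatorname{rank}M_J\mid |J|\le d\},\qquad M\in\mathbb R^{d\times p}.$$

The proof varies the right-hand side of a linear program in order to obtain a well-conditioned optimal basis. This is a deterministic version of an idea familiar from smoothed analysis, cf. [14].

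**Lemma 4.1** *For all $d,p\ge1$ there is a function $\varphi:\mathbb R^{d\times p}\to[0,\infty)$, built from finitely many polynomials by maxima and minima, with the following properties.*

(a) *$\varphi(M)=0$ if and only if $\delta(M)=0$.*

(b) *For every $\bar M$ and every $s\ge\max\{1,e(\bar M)\}$, there is a $c>0$ such that $\varphi(M)\ge c\,\delta(M)^s$ for all $M$ near $\bar M$.*

*Proof* *Step 1: Two finite sets.* Choose $\mathcal B\subset[1,2]^p$ with $2^{d+p}(p-1)+1$ elements, any $p$ of which are linearly independent. There is an $\varepsilon>0$ such that each unit vector $z$ satisfies $|z^Tb|\le\varepsilon$ for at most $p-1$ elements $b\in\mathcal B$. Consequently, for any family of at most $2^{d+p}$ unit vectors, some $b\in\mathcal B$ satisfies

$$|z^Tb|>\varepsilon\quad\text{for all $z$ in the family.}\tag{8}$$

Say that a nonsingular matrix $Q\in\mathbb R^{d\times d}$ *suits* a subspace $L\subseteq\mathbb R^d$ if the projection of $QL$ onto any $\dim L$ coordinates is injective. For fixed $L$, this requires finitely many nonzero polynomials in $Q$ not to vanish. Thus every finite family of subspaces is suited by some $Q$. For fixed $Q$, the condition is open in $L$. The families $(L_J)_{J\subseteq\{1,\dots,p\}}$ form a finite union of products of Grassmannians, which is compact. Hence there is a finite set $\mathcal Q$ such that each family is suited by a member of $\mathcal Q$. Taking $L_J:=\operatorname{range}\bar M_J$, we find for every $\bar M$ a matrix $Q\in\mathcal Q$ with

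$$\operatorname{rank}(Q\bar M)_{TJ}=\operatorname{rank}\bar M_J\quad\text{whenever }|T|=|J|.\tag{9}$$

*Step 2: Definition of $\varphi$.* Given $Q\in\mathcal Q$, $b\in\mathcal B$, a sign, and index sets with $|T|=|J|\ge1$, put $A:=QM$ and define $\tilde h\in\mathbb R^d$ by

$$\tilde h_T:=\pm\operatorname{adj}(A_{TJ}^T)\,b_J,\qquad\tilde h_t:=0\quad(t\notin T).$$

The entries of $A^T\tilde h$ are polynomials in $M$. Let $\varphi(M)$ be the maximum of $\bigl(\min_i(A^T\tilde h)_i\bigr)_+$ over these finitely many choices. If $\delta(M)=0$, no vector has a positive inner product with all columns of $A$. Hence $\varphi(M)=0$ in this case.

*Step 3: A well-conditioned basis.* Let $\delta(M)>0$, take any $Q\in\mathcal Q$, and put

$$A:=QM,\qquad \omega:=\frac{\varepsilon\,\delta(A)}{2\sqrt d}>0.$$

We claim that some square submatrix $A_{TJ}$ satisfies

$$\sigma_{\min}(A_{TJ})>\omega\quad\text{and}\quad\varphi(M)\ge|\det A_{TJ}|,\tag{10}$$

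where $\sigma_{\min}$ denotes the smallest singular value.

For every square submatrix with $\sigma_{\min}(A_{TJ})\le\omega$, select a unit vector $z\in\mathbb R^p$, supported on $J$, with $\|A_{TJ}z_J\|\le\omega$. Choose $b\in\mathcal B$ according to (8) for these vectors, and consider

$$\min\|h\|_1\quad\text{s.t.}\quad A^Th\ge b.$$

If $v$ is the point of least norm in the convex hull of the columns of $A$, then $A^Tv\ge\delta(A)^2\mathbf 1$. Thus $2v/\delta(A)^2$ is feasible, and the optimal value is at most $2\sqrt d/\delta(A)$.

Restrict the problem to an orthant containing a minimizer, and let $h$ be an optimal vertex of the resulting linear program. Its support $T$ is nonempty since $b>0$. Because $h$ is a vertex, there is a set $J$ with $|J|=|T|$ such that $A_{TJ}$ is nonsingular and $A_{TJ}^Th_T=b_J$. If $\sigma_{\min}(A_{TJ})\le\omega$, the vector $z$ selected for this submatrix would satisfy

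$$|z^Tb|=|h_T^TA_{TJ}z_J|\le\|h\|_1\,\omega\le\varepsilon,$$

contrary to (8). This proves the first part of (10). For the appropriate sign we have $\tilde h=|\det A_{TJ}|\,h$, and $A^Th\ge b\ge\mathbf 1$ gives the second part. In particular, $\varphi(M)>0$, which completes the proof of (a).

*Step 4: The local estimate.* Given $\bar M$, use the matrix $Q$ from (9). For $M$ near $\bar M$, every square submatrix $A_{TJ}$ has at least $\operatorname{rank}\bar M_J\ge|J|-e(\bar M)$ singular values above a fixed positive constant. Suppose that $\delta(M)>0$. For the submatrix in (10), the remaining singular values, of which there are at most $e(\bar M)\le s$, exceed $\omega\ge c\,\delta(M)$. Since $\delta$ is locally bounded, multiplying the singular values gives (b). □

We write $\varphi$ for these functions regardless of the matrix size. With the convention $\|g_\emptyset\|_\infty=0$, our reformulation is

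$$f(x):=\max\Bigl\{\max_ig_i(x)_+,\ \max_\nu\min_{I\subseteq\{1,\dots,m\}}\max\bigl\{\|g_I(x)\|_\infty,\ \varphi(M_I^\nu(x))\bigr\}\Bigr\}.\tag{11}$$

Let $R(x)$ be the same expression with $\delta$ in place of $\varphi$. Both functions are continuous and, by Lemmas 2.1 and 4.1(a), have the zero set $S$. Moreover, $f$ has the form required in Theorem 2.4(b), and is therefore $PC^\infty$.

The next two lemmas are transversality arguments in the spirit of [2].

**Lemma 4.2** *Almost every affine perturbation of a given game has the following properties.*

(G1) *For all $I\subseteq\{1,\dots,m\}$ and all nonempty $J_1,\dots,J_N\subseteq\{0\}\cup I$, zero is a regular value of*
$$(x,\lambda)\mapsto\Bigl(g_I(x),\ \Bigl(\sum_{i\in J_\nu}\lambda_i^\nu a_i^\nu(x),\ \sum_{i\in J_\nu}\lambda_i^\nu-1\Bigr)_{\nu=1}^N\Bigr).$$

(G2) *For all $\nu$, we have $e(M^\nu_{I(x)}(x))\le\gamma$ at every solution $x$, and $e(M^\nu_{I(x)}(x))\le\gamma^\circ$ at every Slater solution $x$.*

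*Proof* We use the parametric transversality theorem [8]: if a $C^\infty$ map of variables and parameters is transversal to a submanifold, then so is the map of the variables alone, for almost every parameter. At a fixed $x$, the parameters $(\xi,\tau)$ shift all values $g_i(x)$ and all vectors $a_i^\nu(x)$ independently. At a zero of the map in (G1), each $\lambda^\nu$ is nonzero. Hence the derivative with respect to $(\xi,\tau,\lambda)$ is surjective, and (G1) follows.

For (G2), let $x\in S$, $I:=I(x)$, $k:=|I|$ and $e:=e(M_I^\nu(x))$. Only the case $e\ge2$ needs attention, and then $k\ge1$. Adding a column cannot decrease $|J|-\operatorname{rank}M_J$. Thus the maximum defining $e$ is attained by a set $J$ of size $q:=\min\{n_\nu,k+1\}$, and $e\le q$. The $n_\nu\times q$ matrices of rank $q-e$ form a manifold of codimension

$$e(n_\nu-q+e)=e\bigl(e+(n_\nu-k-1)_+\bigr).$$

For $\mu\ne\nu$, the matrix $M_I^\mu(x)$ has some rank $\rho\le k$ by Lemma 2.1. The matrices of this rank have codimension $(n_\mu-\rho)(k+1-\rho)\ge(n_\mu-k)_+$. Together with $g_I(x)=0$, this places $(g_I(x),M_I^1(x),\dots,M_I^N(x))$ in one of finitely many manifolds whose codimension is at least the left-hand side of (3).

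By transversality, for almost every perturbation the map $(g_I,M_I^1,\dots,M_I^N)$ misses those manifolds whose codimension exceeds $n$. Hence $(\nu,k,e)$ is admissible, and $e\le\gamma$. At a Slater solution, the columns $a_i^\nu(x)$, $i\in I$, are nonzero. Since $|J|\ge2$, the set $J$ contains one of them. Thus $e<q$, and $e\le\gamma^\circ$. □

**Lemma 4.3** *Suppose that* (G1) *holds and let $\bar x\in S$. Then $\operatorname{dist}(x,S)\le CR(x)$ for all $x\in\mathbb R^n$ near $\bar x$.*

*Proof* Otherwise there is a sequence $x_l\to\bar x$ with $\operatorname{dist}(x_l,S)>l\,R(x_l)$. Passing to a subsequence, we may assume that the minimum for player $\nu$ in $R(x_l)$ is attained by a fixed set $I_\nu$. Since $R(x_l)\to0$, we have $I_\nu\subseteq I:=I(\bar x)$. Choose $\lambda_l^\nu\ge0$ with

$$\mathbf 1^T\lambda_l^\nu=1,\qquad\|M_{I_\nu}^\nu(x_l)\lambda_l^\nu\|\le R(x_l).$$

We may assume that $\lambda_l^\nu\to\bar\lambda^\nu$. Let $J_\nu$ be the support of $\bar\lambda^\nu$. Split $\lambda=(\lambda',\lambda'')$, where $\lambda'$ contains the components in these supports, and put

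$$G(x,\lambda',\lambda''):=\Bigl(g_I(x),\ \bigl(M^\nu_{I_\nu}(x)\lambda^\nu,\ \mathbf 1^T\lambda^\nu-1\bigr)_{\nu=1}^N\Bigr).$$

This map vanishes at $(\bar x,\bar\lambda',0)$. By (G1), its derivative with respect to $(x,\lambda')$ is surjective there. The parametric Lyusternik-Graves theorem [1] therefore provides, for all $(x,\lambda',\lambda'',t)$ near $(\bar x,\bar\lambda',0,0)$, a solution $(\hat x,\hat\lambda')$ of $G(\hat x,\hat\lambda',\lambda'')=t$ with

$$\|(\hat x,\hat\lambda')-(x,\lambda')\|\le C\|G(x,\lambda',\lambda'')-t\|.$$

We apply this at $(x_l,\lambda_l',\lambda_l'')$. As the component of $t$ belonging to $g_i$ we take $\min\{g_i(x_l),0\}$ if $i\in I\setminus\bigcup_\nu I_\nu$. All other components of $t$ are zero. The right-hand side of the estimate is then at most $CR(x_l)$.

For large $l$, the point $\hat x$ is feasible, the constraints in every $I_\nu$ are active at $\hat x$, and $\hat\lambda'>0$, $\lambda_l''\ge0$. Lemma 2.1 gives $\hat x\in S$. Hence $\operatorname{dist}(x_l,S)\le CR(x_l)$, a contradiction. □

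Together with Lemma 4.2, the next result completes the proof of Theorem 2.4.

**Theorem 4.4** *Suppose that* (G1) *and* (G2) *hold and let $\bar x\in S$. Put $s:=\gamma^\circ$ if $\bar x$ is a Slater solution, and $s:=\gamma$ otherwise. Then the function* (11) *satisfies $f(x)\ge c\operatorname{dist}(x,S)^s$ for all $x\in\mathbb R^n$ near $\bar x$.*

*Proof* We claim that, near $\bar x$ and for all $\nu$ and $I$,

$$\max\{\|g_I(x)\|_\infty,\varphi(M_I^\nu(x))\}\ge c\max\{\|g_I(x)\|_\infty,\delta(M_I^\nu(x))\}^s.$$

All quantities involved are locally bounded. If $I\not\subseteq I(\bar x)$, the left-hand side is bounded away from zero, which proves the claim. If $I\subseteq I(\bar x)$, then $e(M_I^\nu(\bar x))\le e(M^\nu_{I(\bar x)}(\bar x))\le s$ by (G2), and the claim follows from Lemma 4.1(b). Taking the minima and maxima in (11), we obtain $f\ge cR^s$ near $\bar x$. It remains to apply Lemma 4.3. □

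## 5 Consequences for the Nikaido-Isoda reformulations

We now locate the functions of [5] within this trade-off. Let $X\ne\emptyset$ and $0<\alpha<\beta$, and put

$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\bigl[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\bigr]-\frac\alpha2\|x-y\|^2.$$

For $x\in X$, let $V_\alpha(x)$ and $y_\alpha(x)$ be the maximum and the maximizer of $\Psi_\alpha(x,\cdot)$ over $\Omega(x)$. For $x\in\mathbb R^n$, define $\bar V_\alpha(x)$ and $\bar y_\alpha(x)$ in the same way using $\Omega(P_X[x])$, where $P_X$ is the Euclidean projection. The unconstrained objective of [5] is $\bar V_{\alpha\beta}:=\bar V_\alpha-\bar V_\beta$.

Generically, these functions satisfy error bounds whose exponents do not depend on the format.

**Proposition 5.1** *Suppose that* (G1) *holds and let $\bar x\in S$. Then, for all $x$ near $\bar x$,*

$$\operatorname{dist}(x,S)\le C\|x-\bar y_\alpha(x)\|\quad\text{and}\quad\bar V_{\alpha\beta}(x)\ge c\operatorname{dist}(x,S)^2.$$

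*Proof* Let $p:=P_X[x]$, $y:=\bar y_\alpha(x)$ and $\eta:=\|x-y\|$. By Lemma 4.3, the first estimate follows from $R(x)\le C\eta$. Since $R$ is locally bounded, we may assume that $\eta\le1$.

The point $z_\nu:=(y^\nu,p^{-\nu})$ belongs to $X$. Comparing it with the projection, as in the proof of [5, Theorem 2.5], gives $\|x^\nu-p^\nu\|\le\|x^\nu-y^\nu\|$ for all $\nu$. Hence $\|x-z_\nu\|\le\eta$. By the Fritz John condition for $y^\nu$, the origin lies in the convex hull of $a_0^\nu(z_\nu)+\alpha(y^\nu-x^\nu)$ and the vectors $a_i^\nu(z_\nu)$, $i\in I(z_\nu)$. Local Lipschitz continuity now shows that $g_i(x)_+$, $\|g_{I(z_\nu)}(x)\|_\infty$ and $\delta(M^\nu_{I(z_\nu)}(x))$ are all at most $C\eta$. Thus $R(x)\le C\eta$.

The second estimate follows from the first, applied with $\beta$, and from the inequality $\bar V_{\alpha\beta}(x)\ge\frac{\beta-\alpha}2\|x-\bar y_\beta(x)\|^2$ of [5, Lemma 2.4]. □

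In view of Theorem 2.4(a), the map $\bar y_\alpha$ must therefore lose piecewise smoothness on some generic games when $\gamma\ge2$. The next result shows that, when $\gamma^\circ\ge2$, the same happens to the value function itself, on a whole neighbourhood and at a Slater solution.

**Theorem 5.2** *Suppose that $\gamma^\circ\ge2$. Then there is a game with a neighbourhood in which every game has a Slater solution $\bar x$ such that, for every $\alpha>0$, none of $V_\alpha$, $y_\alpha$, $\bar V_\alpha$ and $\bar y_\alpha$ is $PC^1$ near $\bar x$.*

*Proof* We use the games and the notation from the proof of Theorem 3.3, with $e=\gamma^\circ$ and $\rho_1\ge1$. It suffices to treat $V_\alpha$, since $V_\alpha(x)=\Psi_\alpha(x,y_\alpha(x))$ and the barred functions agree with the unbarred ones on $X$.

Recall the following theorem on parametric programs with $C^1$ data that are convex in the decision variable [10]. If the Slater condition holds and the minimizer is unique, then the directional derivative of the optimal value exists. It is the maximum, over all KKT multipliers, of the corresponding derivative of the Lagrangian with respect to the parameter.

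At a Slater solution $x$ with $I(x)=I$, we have $y_\alpha(x)=x$, and this theorem gives

$$V_\alpha'(x;v)=-\sum_{\mu=1}^N\max_{\lambda\in\Lambda_\mu(x)}\sum_{i\in I}\lambda_i\nabla g_i(x)^Tv,\tag{12}$$

where $\Lambda_\mu(x):=\{\lambda\ge0\mid a_0^\mu(x)+\sum_{i\in I}\lambda_ia_i^\mu(x)=0\}$.

For a positive vector $\kappa\in\mathbb R^e$, choose a matrix $Z_\kappa$ whose last row is zero and whose kernel is spanned by $\kappa$. For small $t>0$, the points $x_t:=x(tZ_\kappa)$ are Slater solutions. We determine the limits of their multiplier sets as $t\downarrow0$.

Let $\mu\ne1$. By (7) and Lemma 3.1, the matrix $M_I^\mu(x(Z))$ has rank $\rho_\mu$ and a positive kernel vector. Hence the linear system defining $\Lambda_\mu(x(Z))$ has a coefficient matrix of constant rank and a positive solution. Its nonnegative solutions are uniformly bounded by (1). It follows that $\Lambda_\mu(x_t)\to\Lambda_\mu(\bar x)$ in the Hausdorff distance, whatever $\kappa$ is.

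For player 1, the extra columns of $W^1(x_t)$, if present, have positive last entries, while its other columns then have zero last entries. Thus, in either case, the nonnegative kernel vectors of $W^1(x_t)$ are the nonnegative multiples of $(\kappa,0)$. By Lemma 3.1, the set $\Lambda_1(x_t)$ is a singleton. It converges to a vector $\lambda(\kappa)$ which depends continuously on $\kappa$ and contains a positive multiple of $\kappa$ as a subvector. Since $e\ge2$, the function $\lambda(\cdot)$ is not constant.

The gradients $\nabla g_i(\bar x)$, $i\in I$, are linearly independent because $DH(\bar x)$ is surjective. We can therefore choose $v$ such that $\nabla g_i(\bar x)^Tv<0$ for all $i\in I$ and such that $\sum_i\lambda_i(\kappa)\nabla g_i(\bar x)^Tv$ is not constant in $\kappa$. By (12), the limits $\lim_{t\downarrow0}V_\alpha'(x_t;v)$ then fill a nondegenerate interval as $\kappa$ varies.

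Suppose that $V_\alpha$ is $PC^1$ near $\bar x$ with pieces $f_j$. Since $v$ is a feasible direction for $X$ at $x_t$, we have $V_\alpha'(x_t;v)=\nabla f_j(x_t)^Tv$ for some $j$. All the limits above would thus belong to the finite set $\{\nabla f_j(\bar x)^Tv\}_j$, a contradiction. □

At these points all hypotheses of [5, Corollary 3.11] hold except for the CRCQ. Hence the CRCQ cannot be omitted from that result, and it cannot be restored by a small perturbation of the data.

## 6 Final remarks

For games with $C^\infty$ data and strictly convex shared constraints, we have determined the best generic error bound available to a piecewise $C^\infty$ reformulation that characterizes all solutions in the players' variables. Its exponent can be arbitrarily small, even at Slater solutions of quadratic games with a common strongly convex cost function.

The alternative $s>r$ in Theorem 2.4(a) is necessary. The regularized distance $\Delta$ to the closed set $S$ is comparable to $\operatorname{dist}(\cdot,S)$, is smooth outside $S$, and has derivatives of order $j$ bounded by a multiple of $\operatorname{dist}(\cdot,S)^{1-j}$, see [15, Chap. VI]. For $s>r$, the power $\Delta^s$ is therefore a $C^r$ merit function of growth order $s$. Thus the infimum of the growth orders generically attainable by $PC^r$ functions is exactly $\min\{r,\gamma\}$.

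The function (11) establishes sharpness, but it has many pieces, and we make no claim about its numerical efficiency. Our results also do not cover reformulations with auxiliary variables, such as multipliers. It would be interesting to know how many auxiliary variables are needed to combine piecewise smoothness with a generic Lipschitz error bound.
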